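# SEQUENCING A ONE STATE-VARIABLE MACHINE WITH COST DENSITIES OF ARBITRARY SIGN

Claude

*Autonomous unpublished manuscript*

Each of $N$ jobs takes a machine from a state $A_i$ to a state $B_i$. Between jobs the state is raised at cost density $f$ or lowered at cost density $g$. Gilmore and Gomory found the cheapest cyclic order of the jobs under the assumption $f+g\ge 0$. We remove this assumption. If $f+g$ is nonpositive on $k$ intervals and nonnegative elsewhere, then $O(N\log N)$ steps (arithmetic operations, comparisons and evaluations of integrals) determine all but $O(k+1)$ changeovers of a minimal tour, and $2^{O(k)}$ further steps complete it. With $k$ unrestricted the problem is NP-hard, and the bound $O(k+1)$ is best possible up to a constant factor unless P = NP. For fixed $k$, a polynomial method also follows when the states form a fixed network with no closed route of negative cost.

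---

JOBS $J_1,\dots,J_N$ are to be run in cyclic order on a machine whose state is a real number. Job $J_i$ begins in state $A_i$ and ends in state $B_i$. When $J_j$ follows $J_i$, the state is moved directly from $B_i$ to $A_j$ at cost

$$c_{ij}=\int_{B_i}^{A_j}f(x)\,dx\quad (A_j\ge B_i),\qquad c_{ij}=\int_{A_j}^{B_i}g(x)\,dx\quad (A_j<B_i),\tag{1}$$

where $f$ and $g$ are integrable. We seek a *tour*, a permutation $\psi$ with a single cycle, that minimizes $\sum_i c_{i\psi(i)}$.

The main theorem of Gilmore and Gomory [8] solves this traveling salesman problem when

$$f(x)+g(x)\ge 0\quad\text{for all }x.\tag{2}$$

Their method can be carried out in $O(N\log N)$ steps [9]. It has been extended to further classes of matrices [2, 4, 9] and, for nonnegative costs, to states lying on a circle [1, 7] or on any fixed network [5]. The opposite case, $f+g\le0$ everywhere, is polynomially solvable by the methods of [3]. We know of no earlier polynomial method for densities whose sum changes sign.

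For an example, think of a truck that carries loads along a road and is paid for inspecting certain stretches whenever it passes over them empty. On such a stretch $f+g$ may be negative. One such stretch is enough to make the algorithm of [8] fail, even with three jobs and all $c_{ij}\ge0$.

To measure the failure of (2), arrange the $A_i$ and $B_i$ together as $x_1\le\dots\le x_{2N}$, breaking ties arbitrarily, and put

$$w_e=\int_{x_e}^{x_{e+1}}\{f(x)+g(x)\}\,dx\qquad(1\le e<2N).\tag{3}$$

Strike out the zero terms, and let $k$ be the number of maximal strings of consecutive negative terms. Always $k\le N$, and (2) gives $k=0$. If $f+g$ is nonpositive on certain intervals and nonnegative elsewhere, $k$ is at most the number of those intervals. A *step* will be an arithmetic operation, a comparison, or the evaluation of an integral of $f$ or $g$.

Our main result, Theorem 3, holds for arbitrary integrable $f$ and $g$. In $O(N\log N)$ steps the jobs can be strung into $O(k+1)$ chains, all of which occur in one minimal tour. Thus every fixed pair of densities whose sum changes sign finitely often, for instance every pair of polynomials, is handled in $O(N\log N)$ steps, as under (2). The constant in our bound on the number of chains is large, so the result concerns orders of growth.

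The plan is to describe a permutation by the number of changeovers that pass each state. We show that these numbers are nearly the same for a minimal tour as for a minimal permutation. Apart from interchanges of the kind used in [8], the differences arise at only $O(k+1)$ places, which can be named in advance.

The next two sections set up this description and determine when it belongs to a tour. The fourth section contains two exchange lemmas, which are used in the fifth to locate the differences. The sixth proves the main theorem, and the seventh shows that its bound has the right order. The last section gives a summary of the algorithm, an example, the extension to networks, and a comparison with earlier work.

## PROFILES AND THEIR COSTS

Call the positions $1,\dots,2N$ *points*. Each is the $A$ point or the $B$ point of a job. *Gap* $e$ lies between points $e$ and $e+1$, and gaps $0$ and $2N$ lie outside. We write $[p,q)$ for the set of gaps between points $p<q$. For a set $T$ of gaps, $\chi_T$ is its indicator and $w(T)=\sum_{e\in T}w_e$.

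Divide the gaps $1,\dots,2N-1$ into intervals: at most $k$ *negative zones*, on which $w_e\le0$, and at most $k+1$ *positive zones*, on which $w_e\ge0$. Replace each zero $w_e$ by $-\varepsilon$ or $+\varepsilon$ according to its zone, treating $\varepsilon>0$ as an infinitesimal. By (4) below, a tour that is minimal after this change was minimal before it. So we assume that every $w_e$ has strictly the sign of its zone.

A permutation $\psi$ is a set of *arrows*, one from the $B$ point of each $J_i$ to the $A$ point of $J_{\psi(i)}$. An arrow goes *up* if its $B$ point comes first, and *down* otherwise. Suppose $u_e$ up arrows and $v_e$ down arrows cross gap $e$. Then $d_e=u_e-v_e$ is the excess of $B$ points over $A$ points among $1,\dots,e$, and does not depend on $\psi$. The sequence $h_e=u_e+v_e$ satisfies

$$h_0=h_{2N}=0,\qquad |h_e-h_{e-1}|=1,\qquad h_e\ge|d_e|.$$

Any such sequence will be called a *profile*. For any profile we put $u=(h+d)/2$ and $v=(h-d)/2$.

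Point $i$ *opens* if $h_i>h_{i-1}$, and *closes* otherwise. This is its *status*. Opening $B$ points and closing $A$ points are *up points*; they change $u$ and leave $v$ alone. The others are *down points*; they change only $v$. Every profile belongs to a permutation: in each direction, join the $j$th opening point to the $j$th closing point. This is possible because $u,v\ge0$. We call the result the *standard permutation* of $h$.

By (1), the cost of a permutation differs by a constant from

$$c(h)=\tfrac12\sum_e w_eh_e=\tfrac12\sum_iW(i)-\sum_{i\text{ opens}}W(i),\qquad W(i)=\sum_{e<i}w_e.\tag{4}$$

Gap $e$ is a *peak* if point $e$ opens and point $e+1$ closes, and a *valley* in the reverse case. It is *tight* if $h_e=|d_e|$, that is, if $\min(u_e,v_e)=0$.

**LEMMA 1.** *A profile $h^*$ minimizing $c$ can be found in $O(N\log N)$ steps. It has at most one peak in each negative zone. In each positive zone it is tight at every gap from the first peak to the last.*

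*Proof.* Let $o_1<\dots<o_N$ be the opening points of the profile $|d|$. A set of $N$ points is the opening set of a profile exactly when it can be listed as $s_1,\dots,s_N$ with $s_j\le o_j$. For $j=1,\dots,N$, use a heap to choose an unchosen point $s\le o_j$ of greatest $W$. If an optimal list first disagrees with our choices at $j$, put $s$ in place of $s_j$, exchanging the two if $s$ occurs later in the list. The list remains admissible and optimal. Hence our choice minimizes (4).

A valley in a negative zone could be raised by 2 at a saving, so there is none. Two peaks in such a zone would have a valley between them. In a positive zone, a peak that is not tight could be lowered by 2 at a saving. Finally, $\min(u,v)$ cannot increase as one descends from a peak on either side, so all gaps between two consecutive tight peaks are tight. ∎

## PROFILES AND TOURS

Two arrows *overlap* if they have the same direction and cross a common gap. The *bundles* of a set of arrows are the classes of the equivalence relation generated by overlap.

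A maximal interval of gaps on which $u>0$ is the *span* of an *up block*, and the block consists of the up points adjacent to those gaps. Down blocks are defined from $v$ in the same way. A block *covers* the gaps in its span. The blocks partition the points, and each has equally many $A$ and $B$ points. Two consecutive gaps in a span are crossed by a common arrow of that direction. So for any permutation with profile $h$, the blocks are exactly the sets of end points of its bundles.

Define a directed graph $\Gamma(h)$ whose nodes are the jobs and the blocks, and whose arcs are the points. An $A$ point leads from its block to its job, and a $B$ point from its job to its block. This graph is *balanced*: every node has equal indegree and outdegree. We call $h$ *connected* if $\Gamma(h)$ is connected. Connectedness will always be understood without regard to direction.

An *interchange* exchanges the heads of two arrows. If the arrows lie in different cycles, it unites those cycles [8, Lemma 1]. We use two kinds.

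- An interchange of overlapping arrows changes no status, and so keeps the profile.
- If $h_e=0$ and $0<e<2N$, an interchange of the arrows at points $e$ and $e+1$ makes both arrows cross gap $e$. Only these two points change status, and the profile becomes $h+2\chi_e$.

**LEMMA 2.** *Let $Y$ be a set of arrows of a permutation. In $O(N\log N)$ steps the ends of $Y$ can be rematched, with no change of status, so that cycles meeting a common bundle of $Y$ are united. There is no other effect on the partition into cycles.*

*Proof.* Take the arrows of a bundle in the order of their opening points. Suppose the first $j$ have been rematched so as to lie in one cycle. The one among them that reaches farthest overlaps arrow $j+1$. Interchange these two if they lie in different cycles. Do this for each bundle, recording the cycles by a set-union structure. ∎

**THEOREM 1.** *A profile belongs to a tour if and only if it is connected. More generally, some permutation with profile $h$ has exactly one cycle for each component of $\Gamma(h)$.*

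*Proof.* Both ends of an arrow lie in one block, so every cycle lies in one component. Now apply Lemma 2 to all arrows of the standard permutation. ∎

Let $Z$ be a set of gaps, other than $0$ and $2N$, at which $h=0$. Let $G(h,Z)$ be the undirected graph whose nodes are the components of $\Gamma(h)$. For each $e\in Z$ it has an arc of cost $w_e$ joining the components of points $e$ and $e+1$.

**LEMMA 3.** *If $T$ is a forest in $G(h,Z)$, then jobs whose components are joined by $T$ lie in one component of $\Gamma(h+2\chi_T)$. In particular, $h+2\chi_T$ is connected if $T$ is a spanning tree.*

*Proof.* Start with the permutation of Theorem 1 and make the interchanges at the gaps of $T$. Each unites two cycles. ∎

**LEMMA 4.** *Let $h$ be connected. Let disjoint intervals of gaps be given, with $h$ tight at both ends of each. Let $h^0$ equal $|d|$ on these intervals and $h$ elsewhere, and let $T$ consist of the gaps in the intervals with $d_e=0<h_e$. Then $G(h^0,T)$ is connected.*

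*Proof.* Clearly $h^0$ is a profile. The components of $G(h^0,T)$ divide the points into classes, and the two points of a job are in the same class. It suffices to show that each block $\beta$ of $h$, say an up block, lies in one class.

Attach a class $K(e)$ to each gap $e$ covered by $\beta$.

- If $e$ is outside the intervals, take the class of the up block of $h^0$ covering $e$.
- If $e$ is in an interval and $d_e\ne0$, take the class of the only block of $h^0$ covering $e$. At an end of an interval this is an up block, as in the first case.
- If $e$ is in an interval and $d_e=0$, then $e\in T$. Take the common class of points $e$ and $e+1$.

Consider a point $i$ adjacent to a gap covered by $\beta$. Suppose both gaps adjacent to $i$ lie in the same interval. They are tight for $h^0$, and $d$ does not have opposite signs at them, so a block of $h^0$ covering either one contains $i$. Thus $K$, wherever it is defined at these two gaps, is the class of $i$.

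Otherwise $h^0=h$ at both gaps. Then $K$, wherever it is defined at them, is the class of a single up block of $h^0$, and this block contains $i$ if $i\in\beta$.

Hence $K$ is constant along the span of $\beta$, and its value contains every point of $\beta$. ∎

We order arcs of equal cost by index, so that minimal spanning forests are unique. An arc is left out of the minimal forest exactly when its ends are joined by a path of earlier arcs. This gives the following familiar fact.

**(F)** *If $G'$ is obtained from $G$ by identifying nodes, the minimal spanning forest of $G'$ is contained in that of $G$.*

## CHANGES THAT KEEP A PROFILE CONNECTED

Let $\Gamma$ be a connected balanced graph without loops, and let $E$ be the set of arcs at a node $\omega$. For $S\subseteq E$, the *splitting* $\Gamma_S$ replaces $\omega$ by two nodes, one taking the arcs of $S$ and the other those of $E\setminus S$. The sign $\triangle$ denotes symmetric difference.

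**LEMMA 5.** (a) *For distinct $p,q,r\in E$, at least one of $\Gamma_S$, $\Gamma_{S\triangle\{p,q\}}$, $\Gamma_{S\triangle\{p,r\}}$ is connected.*

(b) *If $\Gamma_S$ is connected and balanced, and $P,Q\subseteq E$ are disjoint, at least one of $\Gamma_{S\triangle P}$, $\Gamma_{S\triangle Q}$, $\Gamma_{S\triangle P\triangle Q}$ is connected.*

*Proof.* Cut an Euler circuit of $\Gamma$ at its visits to $\omega$, and pair the first and last arcs of each resulting trail. A splitting that separates some pair is connected.

If none of the splittings in (a) separated a pair, both $\{p,q\}$ and $\{p,r\}$ would be pairs, which is impossible.

For (b), use an Euler circuit of $\Gamma_S$, so that $S$ separates some pair. If neither $S\triangle P$ nor $S\triangle Q$ separates that pair, each of $P$ and $Q$ contains exactly one of its members. Then $S\triangle P\triangle Q$ separates it. ∎

To apply the lemma, suppose several profiles agree outside an interval $I$ of gaps, and all have $u,v>0$ on $I$. Their blocks have the same spans. Every point adjacent to $I$ lies in the up block $U$ or the down block $D$ covering $I$, and a change of status moves it from one to the other. So their graphs are splittings of one graph, obtained by identifying $U$ with $D$.

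The next lemma treats a change that may cut a block in two.

**LEMMA 6.** *Let $h$ be connected, with an up block $U$ and a down block $D$. Consider the peaks $e$ covered by $D$ for which points $e$ and $e+1$ lie in $U$ and $u_e\ge2$. For all but at most two of them, $h-2\chi_e$ is a connected profile. The same holds with the directions reversed.*

*Proof.* Cut an Euler circuit of $\Gamma(h)$ at its visits to $U$ and $D$. Call a resulting trail *mixed* if one of its end arcs is a point of $U$ and the other a point of $D$. Mixed trails exist. Let $P_1$ be the one whose point in $D$ comes first, and $P_2$ the one whose point in $D$ comes last. Discard any peak adjacent to the point of $U$ on $P_1$ or on $P_2$. A point is adjacent to at most one peak, so at most two peaks are discarded.

Let $e$ be a remaining peak. Since $u_e,v_e\ge1$, the sequence $h'=h-2\chi_e$ is a profile. In $h'$ the block $U$ keeps its span and loses points $e$ and $e+1$. Let $D_1$ and $D_2$ be the down blocks of $h'$ covering gaps $e-1$ and $e+1$; they may coincide. Then $D_1$ contains point $e$ and the earlier points of $D$, while $D_2$ contains point $e+1$ and the later ones. Nothing else changes. Every trail now ends at nodes among $U,D_1,D_2$, so it suffices to connect $D_1$ and $D_2$ to $U$.

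If the point of $D$ on $P_1$ precedes $e$, then $P_1$ connects $D_1$ to $U$. Otherwise every mixed trail has its point of $D$ after $e+1$, and $P_2$ connects $D_2$ to $U$. In this case consider the trail having point $e$ as an end arc. That end is now at $D_1$. Its other end was at $U$, or was the end at $D$ of a mixed trail, so it is now at $U$ or $D_2$. Again $D_1$ is connected to $U$.

The argument for $D_2$ is the same with first and last exchanged. Exchanging $u$ and $v$ proves the last assertion. ∎

## THE PROFILE OF A MINIMAL TOUR

We first name the points at which a minimal tour may have to depart from $h^*$.

Suppose a positive zone contains peaks $e_1<\dots<e_m$ of $h^*$, with $m\ge14$. The gaps from $e_7$ to $e_{m-6}$ inclusive form a *quiet interval*, and the points between these two gaps are *quiet*. Points that are not quiet for any zone are *busy*. By Lemma 1, $h^*=|d|$ on every quiet interval. Let $Z$ be the set of gaps in quiet intervals at which $h^*=0$. Both points adjacent to a gap of $Z$ are quiet.

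A *run* is a maximal string of consecutive points with the same status in $h^*$. Each run adjoins exactly one peak, and is wholly quiet or wholly busy. The peaks of a positive zone adjoin at most 26 busy runs, and those of a negative zone at most 2. So the number $R$ of busy runs satisfies

$$R\le28(k+1).\tag{5}$$

From each busy closing run select the last three $A$ points and the last three $B$ points. The rest of the run falls into at most seven strings of consecutive points, called *pieces*. From each piece select six points of greatest $W$. In a busy opening run select instead the first three points of each letter, and then six points of least $W$ from each piece. Whenever there are too few points, select them all. Let $X$ be the set of selected points. Then

$$|X|\le48R.\tag{6}$$

A point is *switched* in a profile if its status differs from its status in $h^*$. For the rest of this section, let $h$ be a connected profile of least cost. Among these choose one with fewest switched points, and subject to that, with fewest switched points outside $X$.

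**LEMMA 7.** *If $I=[l,r)$ is a maximal interval on which $h\ne h^*$, at most two points strictly between $l$ and $r$ are switched. Consequently $|h-h^*|\le4$ everywhere.*

*Proof.* The difference $h-h^*$ changes by $\pm2$ at switched points and nowhere else. It has one sign on $I$, and the switched points strictly between $l$ and $r$ increase and decrease it equally often. Suppose there are at least four of them.

*Case 1: $h>h^*$ on $I$.* For each $j\ge2$, take the maximal subintervals of $I$ on which $h-h^*\ge2j$. Their indicators sum to $(h-h^*)/2-1$ on $I$, and each interior switched point is an end of exactly one of them. So there are two such intervals, $I_1$ and $I_2$, with four distinct ends. Each $h^*+2\chi_{I_s}$ is a profile, whence $w(I_s)\ge0$. The profiles

$$h-2\chi_{I_1},\qquad h-2\chi_{I_2},\qquad h-2\chi_{I_1}-2\chi_{I_2}$$

therefore cost no more than $h$, and they have fewer switched points. They exceed $h^*$ on $I$, so they have $u,v>0$ there. By Lemma 5(b) one of them is connected, contrary to the choice of $h$.

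*Case 2: $h<h^*$ on $I$.* The profile $h'=h+2\chi_I$ has $u,v>0$ on $I$. Let $U$ and $D$ be its blocks covering $I$. The span of every block of $h$ lies in the span of a block of $h'$ of the same direction. Only $l$ and $r$ change status. Their blocks in $h$ cover gaps $l-1$ and $r$ respectively, so these blocks are absorbed in $U$ or $D$. Hence $\Gamma(h')$, with $U$ and $D$ identified, arises from $\Gamma(h)$ by identifying nodes, and is connected.

The first interior switched point $p$ opens in $h^*$. Two later interior switched points $q,q'$ close in $h^*$. For $J$ equal to $I$, $[p,q)$ or $[p,q')$, the sequence $h^*-2\chi_J$ is at least $h$ and is a profile. So $w(J)\le0$. The profiles

$$h',\qquad h'+2\chi_{[p,q)},\qquad h'+2\chi_{[p,q')}$$

thus cost no more than $h$, and they have fewer switched points. By Lemma 5(a) one of them is connected, again a contradiction. ∎

**LEMMA 8.** *At both end gaps of every quiet interval, $h=h^*$.*

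*Proof.* Let $e_1,\dots,e_m$ be the peaks of $h^*$ in the zone. We first show that $h$ is tight at some gap $s$ with $e_1\le s\le e_7$.

If not, $h>h^*$ on all these gaps, and they are covered by one up block and one down block of $h$. They lie in one interval $[l,r)$ of Lemma 7. Since $l$ closes and $r$ opens in $h^*$, we have $l<e_1$ and $r>e_7+1$. So at least five of the seven peaks have neither adjacent point switched.

These peaks are tight for $h^*$, so the two points at each have the same direction. Three of the five share a direction, say up. At these three, $u_e\ge1$ for $h^*$, and hence $u_e\ge2$ for $h$. By Lemma 6, one of them can be lowered without disconnecting $h$. This saves $w_e>0$, which is impossible.

Likewise $h$ is tight at some $t$ with $e_{m-6}\le t\le e_m$. Apply Lemma 4 to the interval from $s$ to $t$, and let $T'$ be a spanning tree of the resulting graph $G(h^0,T)$. By Lemma 3, $h^0+2\chi_{T'}$ is connected. It is nowhere greater than $h$, and can differ from $h$ only in a positive zone. So it equals $h$. Since $d\ne0$ at $e_7$ and $e_{m-6}$, these gaps are not in $T'$, and $h=|d|=h^*$ there. ∎

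**LEMMA 9.** *Every switched busy point of $h$ lies in $X$.*

*Proof.* Suppose $p\notin X$ is a switched busy point. It lies in a piece $P=\{a,\dots,b\}$. By reflecting the line if necessary, assume that its run is closing.

Consider any sequence $h'$ obtained from $h$ by permuting the statuses within $P$. On gaps $a-1,\dots,b$, the function $\delta=(h'-h^*)/2$ is nondecreasing, and rises by one at each switched point. Its end values are the same as for $h$, and lie in $[-2,2]$ by Lemma 7. In particular, $P$ has at most four switched points.

Write $u'=u^*+\delta$ for the up count of $h'$, and consider it on these gaps.

- If $P$ contains an $A$ point, three more $A$ points of the run follow $P$. Then $u^*\ge3$ and $u'>0$ throughout.
- If $P$ contains no $A$ point, $u^*$ is constant. Then $u'$ is nondecreasing from $u_{a-1}\ge0$ to $u_b>u_{a-1}$.

In either case $u'\ge0$, and the gaps with $u'>0$ form a final segment containing $b$. This segment contains $a-1$ exactly when $u_{a-1}>0$. The same holds for $v'$.

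It follows that $h'$ is a profile, and that every point of $P$ lies in one of the two blocks covering gap $b$. The points outside $P$ are grouped into blocks just as for $h$. All the graphs $\Gamma(h')$ are therefore splittings of one graph, which is connected because $h$ is.

Among the six points of $X$ in $P$ there are three unswitched ones, $q_1,q_2,q_3$, and $W(q_s)\ge W(p)$. Exchanging the statuses of $p$ and $q_s$ gives three profiles. By (4), none costs more than $h$. The second and third differ from the first at $\{q_1,q_2\}$ and $\{q_1,q_3\}$, so one is connected by Lemma 5(a). It has as many switched points as $h$, and fewer outside $X$. This is a contradiction. ∎

**THEOREM 2.** *There is a profile $h^0$ with the following properties.*

(a) *All its switched points lie in $X$.*

(b) *$h^0\ge h^*-4$ everywhere, and $h^0=h^*$ on the quiet intervals.*

(c) *$G(h^0,Z)$ is connected, and if $T$ is its minimal spanning tree, then $h^0+2\chi_T$ is the profile of a minimal tour.*

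*Proof.* By Lemma 8 we may apply Lemma 4 to $h$ and the quiet intervals. The resulting $h^0$ satisfies (a) and (b) by Lemmas 9 and 7. The set $\tilde T=\{e\in Z:h_e>0\}$ connects $G(h^0,Z)$. Since $w_e>0$ on the quiet intervals,

$$c(h)\ge c(h^0)+w(\tilde T)\ge c(h^0)+w(T)=c(h^0+2\chi_T).$$

Lemma 3 and Theorem 1 now give (c). ∎

## FIXING THE CHANGEOVERS

We do not know $h^0$. We will nevertheless construct a permutation, and mark $O(k+1)$ of its arrows, so that rematching the marked arrows can accommodate any $h^0$ allowed by Theorem 2. There are five steps.

**S1.** In $G(h^*,Z)$, identify all components that contain a busy point. Let $T_0$ be the minimal spanning forest of the result, and put $h^1=h^*+2\chi_{T_0}$.

An end gap of a quiet interval is a tight peak of $h^*$. The one block covering it therefore contains the adjacent busy point. So a block of $h^*$ with no busy point has its span strictly inside a quiet interval, and is also a block of $h^0$. Hence a component of $\Gamma(h^*)$ with no busy point is also a component of $\Gamma(h^0)$.

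The graph in S1 thus arises from $G(h^0,Z)$ by identifying nodes. It is connected, and by (F)

$$T_0\subseteq T.\tag{7}$$

By Lemma 3, every component of $\Gamma(h^1)$ contains a busy point. Points of the same letter in a busy run lie in the same block of $h^1$. So every component of $\Gamma(h^1)$ contains a point of $X$.

**S2.** In the standard permutation of $h^1$, mark every arrow with an end in $X$. For each busy run, consider the gap just beyond its end away from the peak. In each direction mark two arrows crossing that gap, or all if there are fewer. Call the marked set $Y_0$, and call the other arrows *ordinary*.

By (6), $|Y_0|\le52R$. The marking has the following property.

**(M)** *At a gap adjacent to a busy point, and in each direction, either at least two of the crossing arrows lie in $Y_0$, or all of them do.*

Indeed, suppose the point belongs to a closing run. An arrow crossing the gap either closes later in the run or crosses the gap just after the run. In each direction, $Y_0$ contains two or all of each kind. Opening runs are symmetric.

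Call a bundle of ordinary arrows *exposed* if its block in $h^1$ also contains the ends of an arrow of $Y_0$. In a standard permutation, successive arrows of a block overlap. Removing $t\ge1$ of them leaves at most $t+1\le2t$ bundles. So there are at most $2|Y_0|$ exposed bundles.

**S3.** Apply Lemma 2 to the ordinary arrows, and call the resulting permutation $\varphi$.

We continue to call the rematched arrows ordinary. Their bundles have the same points and spans as before. Deleting $Y_0$ from $\varphi$ divides the jobs into $|Y_0|$ paths and some cycles, which together we call *fragments*.

A fragment that is a cycle contains whole bundles of ordinary arrows. If none of them were exposed, they would be whole blocks, and the cycle would be a component of $\Gamma(h^1)$ with no point of $X$. So each such cycle contains an exposed bundle, and there are at most $3|Y_0|$ fragments.

**S4.** Mark one arrow in each exposed bundle. For each end $p$ of an arrow of $Y_0$, and each direction, mark one ordinary arrow passing over $p$, if there is one.

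**S5.** Regard two fragments as adjacent if they contain overlapping ordinary arrows. Choose a spanning forest for this adjacency, and mark one overlapping pair for each of its arcs. Call its trees *clusters*. Next form a graph on the clusters in which each $e\in Z\setminus T_0$ joins the clusters of the jobs at points $e$ and $e+1$, at cost $w_e$. Let $T_1$ be its minimal spanning forest. For each $e\in T_1$, mark the arrows of $\varphi$ at points $e$ and $e+1$.

Let $Y$ be the set of all marked arrows. Step S4 marks at most $6|Y_0|$. The two forests in S5 together have fewer arcs than there are fragments, so S5 also marks at most $6|Y_0|$. By (5),

$$|Y|\le13|Y_0|\le676R<19000(k+1).\tag{8}$$

**LEMMA 10.** *Some minimal tour contains every unmarked arrow of $\varphi$.*

*Proof.* Put $h^2=h^0+2\chi_{T_0}$ and $\delta=(h^2-h^1)/2=(h^0-h^*)/2$. By Theorem 2, $\delta\ge-2$, and $\delta$ changes only at points of $X$. It can be nonzero only at gaps where (M) applies.

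Let $\bar u_e$ and $\bar v_e$ count the up and down arrows of $Y_0$ crossing gap $e$. Give the ends of $Y_0$ their statuses in $h^2$. Among these ends, the running excess of opening over closing points is then $\bar u+\delta$ in the up direction and $\bar v+\delta$ in the down direction.

Both are nonnegative. For if $\delta_e<0$, then by (M) either $\bar u_e\ge2$, or $\bar u_e+\delta_e$ is the up count of $h^2$ at $e$; the down direction is the same. So the standard rule rematches the ends of $Y_0$ with these statuses. Call the resulting arrows *new*. Together with the ordinary arrows they form a permutation $\pi$ with profile $h^2$.

Apply Lemma 2 to $\pi$, using the new arrows and the marked ordinary arrows, and call the result $\pi'$. We claim that $\pi'$ has one cycle for each component of $\Gamma(h^2)$. It suffices to show that the jobs at any two overlapping arrows of $\pi$ lie in one cycle of $\pi'$.

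For two new arrows this is immediate. Each fragment lies in a cycle of $\pi$, so the pairs marked in S5 put each cluster in a cycle of $\pi'$. This settles the case of two ordinary arrows.

Now let a new arrow $\alpha$ and an ordinary arrow $\beta$ both cross gap $e$, say upward. If $\delta_e=0$, then $\bar u_e>0$ because of $\alpha$. If $\delta_e\ne0$, then $\bar u_e\ge2$ by (M), because of $\beta$. In either case the bundle of ordinary arrows containing $\beta$ is exposed.

If $\alpha$ crosses the whole span of this bundle, it overlaps the arrow marked in the bundle in S4. Otherwise the span contains both gaps adjacent to some end $p$ of $\alpha$. No ordinary arrow ends at $p$, so an ordinary up arrow passes over $p$. The one marked in S4 belongs to this bundle and overlaps $\alpha$. The bundle lies within one cluster, so the claim follows in both cases.

By (7) and Lemma 3, the arcs $T\setminus T_0$ connect $G(h^2,Z\setminus T_0)$. Let $T'$ be the minimal spanning tree of this graph. The costs are positive, so $w(T')\le w(T\setminus T_0)$. The graph arises from the graph on the clusters by identifying nodes, so $T'\subseteq T_1$ by (F).

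Make the interchanges at the gaps of $T'$ in $\pi'$. By S5, they disturb no unmarked arrow. They produce a tour whose profile has cost

$$c(h^2)+w(T')\le c(h^0)+w(T_0)+w(T\setminus T_0)=c(h^0+2\chi_T).$$

This tour is minimal by Theorem 2(c). ∎

We have now reached the main result.

**THEOREM 3.** *Let $f$ and $g$ be arbitrary integrable functions, and let $k$ be defined from (3). In $O(N\log N)$ steps, with a constant independent of $k$, the jobs can be arranged in fewer than $19000(k+1)$ chains so that some minimal tour runs every chain without interruption. A minimal tour can be found in $O(N\log N)+2^{O(k)}$ steps.*

*Proof.* The set $Y$ is not empty. By Lemma 10, the unmarked arrows form $|Y|$ chains lying in a minimal tour, and (8) bounds their number.

Lemmas 1 and 2 take $O(N\log N)$ steps. Runs, pieces, blocks, components and fragments are found by scanning the points and searching graphs of size $O(N)$. In S4, a scan that remembers the farthest-reaching ordinary arrow opened so far in each direction finds the required arrows. In S5, it suffices to consider the at most $N$ overlapping pairs that join an arrow to the farthest-reaching earlier arrow of its bundle, since these pairs connect each bundle. Thus every spanning forest is computed in a graph with $O(N)$ arcs, in $O(N\log N)$ steps.

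Treat each chain as one job, with the starting state of its first job and the final state of its last. The dynamic program of Held and Karp [10] solves any $n$-city traveling salesman problem in $O(n^22^n)$ steps. Here $n=O(k+1)$. ∎

## THE CASE OF MANY SIGN CHANGES

In this section a problem is given by the order of its points and the integrals of $f$ and $g$ over the gaps, all of which are integers.

**THEOREM 4.** (a) *Without (2), finding a minimal tour is strongly NP-hard. This is so even if $f=0$, $g$ takes only the values $\pm1$, and all $c_{ij}\ge0$.*

(b) *Unless P = NP, there is no polynomial algorithm that, for every problem with $k$ sufficiently large, arranges the jobs in fewer than $k$ chains lying in a minimal tour.*

*Proof.* (a) Let $S_1,\dots,S_m$ be sets with union $\{1,\dots,n\}$, and let $q\le m$. It is NP-complete to decide whether at most $q$ of them have the same union [11]. Adjoin an element $0$ to each set.

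For each set lay out a *group* of *pairs*, with one pair labeled by each of its elements. A pair is a $B$ point followed one unit later by an $A$ point. Leave one unit between successive pairs of a group, and $q+1$ units between successive groups. Let $f=0$. Let $g=-1$ between the two points of a pair and $g=1$ elsewhere. An up arrow then costs $0$, a down arrow within a group costs $1$, and a down arrow between groups costs at least $q+1$.

For each label, order its pairs cyclically. Create a job from the $A$ point of each pair to the $B$ point of the next. The permutation $\varphi_0$ whose arrows are the pairs has one cycle for each of the labels $0,\dots,n$.

Suppose at most $q$ sets form a cover, and assign each element of $\{1,\dots,n\}$ to one of them that contains it. In the group of each set receiving an element, take the pair labeled $0$ and the pairs of its assigned elements, in their order on the line. Send the $B$ point of each to the $A$ point of the next, and the last $B$ point to the first $A$ point. This costs $1$. It shifts cyclically the heads of arrows lying in distinct cycles, and so unites those cycles. Doing this for the groups in turn gives a tour of cost at most $q$.

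Conversely, a tour of cost at most $q$ has no down arrow between groups. Since $d=0$ between groups, it has no up arrow between them either. In a group with no down arrow, the first $A$ point must be reached from the first $B$ point, the second from the second, and so on. Such a group retains the arrows of $\varphi_0$. But a tour must omit an arrow from every cycle of $\varphi_0$. So the groups containing a down arrow, of which there are at most $q$, form a cover. All the numbers used are polynomially bounded.

(b) Suppose such an algorithm works whenever $k\ge k_0$. Replacing its chains by single jobs gives a problem of the same form with fewer than $k\le N$ jobs. After at most $N$ repetitions we have $k<k_0$, and Theorem 3 finishes in polynomial time. By (a), P = NP. ∎

## THE ALGORITHM, AN EXAMPLE AND EXTENSIONS

### Summary of the Algorithm

**P1.** Sort the points, and compute the $d_e$, the $w_e$ and the zones.

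**P2.** Find $h^*$ by the rule of Lemma 1.

**P3.** Find the quiet intervals and the sets $Z$ and $X$.

**S1–S5.** Construct $\varphi$ and its marked arrows.

**T1.** Delete the marked arrows, and treat each remaining chain as one job.

**T2.** Find a minimal tour of these jobs, and expand the chains.

Any exact method may be used in T2. For example, reference [12] gives a randomized $2^{o(n)}$-step method for $n$ cities with real costs, on the assumption of a recently announced counting algorithm. On that assumption, T2 takes $2^{o(k)}$ randomized steps. None of our theorems depends on this.

Replacing $f,g$ by $-f,-g$ increases $k$ by at most one, so the bounds of Theorem 3 also hold for a tour of maximal cost.

### Numerical Example

Take three jobs with

$$(B_1,A_1,B_2,A_2,B_3,A_3)=(1,2,3,4,5,6).$$

Let $f=0$, and let $g=-1$ on $[3,4]$ and $g=1$ elsewhere. Then $w=(1,1,-1,1,1)$ and $k=1$.

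| Permutation | $h_1,\dots,h_5$ | Cost |
|---|---|---|
| identity | 1, 0, 1, 0, 1 | 0 |
| tour 1-3-2-1 | 1, 2, 1, 2, 1 | 2 |
| tour 1-2-3-1 | 1, 2, 3, 2, 1 | 1 |

The algorithm of [8] starts from the identity and makes interchanges at gaps 2 and 4, at a cost of one each. It returns 1-3-2-1. The minimal tour instead raises the profile on gaps 2, 3 and 4 together, and so profits from the negative gap. Savings of this kind, which arise only when several cycles are joined at once, are the source of Theorem 4.

### States on a Network

Let the states form a connected network in which each edge is an interval with its own densities $f$ and $g$. A job state at a vertex is regarded as lying at the end of one of the edges there. A *route* is a walk that never reverses direction. Assume that no closed route, read cyclically, has negative cost, and let $c_{ij}$ be the least cost of a route from $B_i$ to $A_j$. On a tree the assumption is automatic and the route is unique. For $f,g\ge0$, the $c_{ij}$ are the usual shortest distances.

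**THEOREM 5.** *Fix the underlying graph of the network and an integer $k$. Suppose that no closed route has negative cost, and that $f+g$ is nonpositive on $k$ subintervals of edges and nonnegative elsewhere. Then a minimal tour can be found in a number of steps polynomial in $N$.*

*Proof.* A *turn* is an ordered pair of distinct edge ends at the same vertex. If a route repeats a turn, the closed route between the repetitions can be removed at no loss. So in some minimal tour, with cheapest routes, every turn is used at most $N$ times. We try all of the polynomially many choices of these multiplicities.

For each choice, lay the edges along a line. Extend each at both ends by a short *collar*, and put a *separator* between successive extended edges. Let a crossing of a collar cost $-M$ and a crossing of a separator $5M$, in either direction. For each use of a turn $(a,b)$, add an auxiliary job. Its $A$ point is at the outer end of the collar of $a$, and its $B$ point at the outer end of the collar of $b$.

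Call an arrow *proper* if it crosses no separator and does not join two auxiliary points at the same collar. Consider the cost of an arrow on collars and separators, plus $M$ for each auxiliary end.

- For a proper arrow this quantity is $0$.
- For an arrow joining two auxiliary points at the same collar it is $2M$.
- For an arrow crossing $j\ge1$ separators it is at least $5jM-(2j+2)M\ge M$.

The number of auxiliary ends is the same in every tour. Take $M$ larger than twice the number of jobs times the sum of the absolute values of the integrals of $f$ and $g$ between consecutive states and ends on the edges. Then a minimal tour has only proper arrows, provided any tour does.

Tours with only proper arrows correspond exactly to tours of the original jobs together with routes using the prescribed turns. Their costs differ by a known constant. The problem on the line has at most $k$ negative stretches besides the two collars of each edge, so Theorem 3 solves it in polynomially many steps. Discard the choices that give an improper arrow, and keep the best of the remaining tours. ∎

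### Relation to Earlier Work

The interchange at a gap with $h_e=0$, and the selection of such interchanges by a minimal spanning tree, are due to Gilmore and Gomory [8]. Later work on their patching scheme [2, 4, 9] gives conditions on a matrix under which that scheme succeeds. Theorem 3 keeps the costs (1) and drops the condition (2) altogether. For $k=0$ it recovers the $O(N\log N)$ bound, although the original algorithm is then much simpler.

Describing tours by connected balanced graphs is standard in the stacker crane problem [1, 5, 7]. Our blocks also play the part of the tunnels of Barvinok, Fekete, Johnson, Tamir, Woeginger and Woodroofe [3]. Indeed, if $f+g\le0$ everywhere and $F,G$ are primitives of $f,g$, then

$$c_{ij}=\min\{F(A_j)-F(B_i),\;G(B_i)-G(A_j)\},$$

which is a problem with two tunnels. With mixed signs, the blocks depend on the tour and their number is unbounded.

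Lemma 7 follows the idea of the proximity theorems of Frederickson [7] and of Chen, Shi and Xu [5], which compare a minimal tour with a minimal circulation. In their setting a changeover that doubles back can be straightened at no loss, so the two directions need not be distinguished in testing connectedness. Without (2) this fails, and Lemmas 5 and 6 take its place. The use of (F) to fix most of a spanning tree in advance is borrowed from work on changing minimal spanning trees [6], and the rule in Lemma 1 is the familiar greedy rule for unit jobs with deadlines.

Theorem 5 admits costs of both signs on the fixed networks of [5]. For the nonnegative costs treated there, their near-linear algorithm remains much faster.
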